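# The Minimax Exponent of Nonlinear Regression on Sparsely Sampled Gaussian Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Index models are used with functional predictors because a general function of entire curves is thought too large an object to estimate. We determine what this restriction is worth for prediction when the predictors are Gaussian processes observed with Gaussian error and the response is bounded. The benchmark is the best prediction available from the observed values, and no smoothness is imposed on the regression function.

For $n$ subjects measured at $n^{o(1)}$ common time points, under a mild condition on scale, we obtain an explicit formula for the exponent of the minimax risk. It holds for every covariance and every number of indices, including the unrestricted model. It is attained by an aggregate of Gaussian kernel ridge regressions that knows neither the covariance nor the indices.

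For one curve observed at $T$ common points, with eigenvalues decaying like $j^{-b}$, the unrestricted model has polynomial rates up to $T\asymp(\log n)^b$. It can be learned consistently if and only if $T=o((\log n)^{b+1})$. Both statements also hold for independent random time points, provided that $b>2$, the eigenfunctions are uniformly bounded and the law of the predictor is known. The two designs have different exponents when $T=(\log n)^a$ with $a<b$.

*Some key words:* Errors-in-variables; Functional regression; Index model; Mehler's formula; Minimax rate; Sparsely sampled functional data

## 1 Introduction

Regression on curves that are seen only at a few noisy points is now well understood in the linear case. Yao *et al.* (2005) introduced estimators that pool all subjects, and Yan and Yao (2026) obtained minimax rates at every sampling frequency. See Cai and Yuan (2011) for the corresponding theory of the mean function. Much less is known about the general model

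$$Y=m_0(\mathbf X)+\varepsilon,\qquad E(\varepsilon|\mathbf X)=0,\tag{1}$$

where $\mathbf X=(X_1,\dots,X_p)$ is a vector of curves. For fully observed curves, ordinary smoothness of $m_0$ typically yields rates slower than any power of $n$ (Mas, 2012; Meister, 2016).

Radchenko *et al.* (2015) set (1) aside in favor of the index model

$$m_0(\mathbf X)=m(P_1,\dots,P_d),\tag{2}$$

in which each $P_l$ is linear in $\mathbf X$. For Gaussian predictors they show that the regression of $Y$ on the noisy observations is again an index model, whose link is $m$ convolved with a normal distribution. Li and Yin (2007) give a related invariance law for vector predictors. The resulting method, SIMFE, estimates the convolved link by local linear smoothing. Its bounds for the indices deteriorate as $d$ grows, and they are weaker for continuously distributed time points than for a finite set of times. This leaves open how large a model sparse data can support, and whether the two kinds of design really differ.

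In this article we answer both questions for prediction, with Gaussian predictors, Gaussian errors and a bounded response. The convolution is our only source of regularity. For $n^{o(1)}$ common time points we find the exact exponent of the minimax excess risk as a function of $d$ and the covariance spectrum.

Table 1 shows the outcome for model (1) with one curve. In its first four rows, an index model with fixed $d$ and common time points has risk $n^{-1+o(1)}$. With common time points the index assumption therefore gains nothing in the exponent while $T\le\log n$. Once $T$ reaches the order $(\log n)^{b+1}$, some restriction on $m_0$ is necessary.

| Points per curve | Common times | Random times |
|---|---|---|
| $T=(\log n)^a$, $0\le a\le1$ | $n^{-1}$ | $n^{-b/(b+1)}$ |
| $T=(\log n)^a$, $1<a<b$ | $n^{-a(b-1)/(ab-1)}$ | $n^{-b/(b+1)}$ |
| $T\sim(\kappa\log n)^b$ | $n^{-e_b(\kappa)}$ | $n^{-e_b(\kappa)}$ |
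| $(\log n)^b\ll T\ll(\log n)^{b+1}$ | $e^{-K_b(\log n)^{b+1}/T}$ | $e^{-K_b(\log n)^{b+1}/T}$ |
| $T\gtrsim(\log n)^{b+1}$ | bounded away from 0 | bounded away from 0 |

Table 1: *Minimax excess risk in model (1), with eigenvalues asymptotic to $j^{-b}$ and unit error variance. Exponents are exact up to a factor $1+o(1)$, and $e_b$ and $K_b$ are given in Section 3. The last column requires $b>2$, bounded eigenfunctions and a known predictor law.*

The closest earlier results concern other classes or a fixed dimension. Liu (2026) obtains the squared error rate $(\log n)^{-(b+1)}$ for Lipschitz functionals of a fully observed Gaussian input, using a weighted Hermite series. The same power $b+1$ appears in our consistency threshold. Wang *et al.* (2026) study classification of discretely observed curves under smoothness assumptions, with the full-curve Bayes rule as benchmark.

In fixed dimension, Carroll *et al.* (2009) treat prediction under measurement error, and van der Vaart and van Zanten (2009) obtain nearly parametric rates for analytic functions using Gaussian kernels. Polyanskiy and Wu (2021) use Mehler's formula for lower bounds in univariate empirical Bayes problems. In growing dimension, Hermite truncation is a standard source of upper bounds (Klivans *et al.*, 2008). We know of no earlier determination of the exact exponent, and counting ordinary Hermite coefficients does not give it.

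Section 2 presents the model, the identity on which our results rest, and the estimator. Section 3 states the minimax results. Assumptions and proofs are collected in the appendices.

## 2 Model and Method

Section 2.1 reduces the problem to the study of one smoothing operator. Section 2.2 describes the image of the bounded functions under that operator, and Section 2.3 turns the description into a fitting method.

### 2.1 The Model

Let $\mathbf X$ be a Gaussian process, and let $|Y|\le1$. For each subject we observe $Y$ and

$$W_{jk}=X_j(t_{jk})+e_{jk},$$

where the errors are independent $N(0,\sigma^2)$ variables. Stack these measurements in $\mathbf W\in\mathbb R^D$ and write $Z=(\mathbf t,\mathbf W)$. The best prediction of $Y$ is $r(Z)=E(Y|Z)$. An estimator $\hat r$ built from $n$ independent subjects has excess prediction error

$$\mathcal R(\hat r)=E\{\hat r(Z)-r(Z)\}^2,$$

where $Z$ belongs to a new subject. A denser design improves the benchmark $r$, so the excess error can increase with the number of time points.

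An *index* is a variable $\sum_j\int X_j\,d\beta_j$, where the $\beta_j$ are finite signed measures. This includes integrals against index functions and values at fixed times. Define

$$R_n(d)=\inf_{\hat r}\ \sup\ \mathcal R(\hat r).$$

The supremum is over all conditional laws of $Y\in[-1,1]$ given $\mathbf X$ that satisfy (2) for some indices and some measurable $m$. We write $d=\infty$ for model (1). The law of $\mathbf X$, the design and $\sigma$ are held fixed in this supremum, so our lower bounds apply even when they are known.

Suppose now that the time points are common to all subjects. Let $\Gamma_{\mathbf t}$ be the covariance matrix of the $D$ error-free values, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. Put $d_*=\min(d,\operatorname{rank}\Gamma_{\mathbf t})$ and define the reliability ratios

$$q_j=\frac{\gamma_j}{\gamma_j+\sigma^2},\qquad j=1,\dots,d_*.\tag{3}$$

For a vector $q$ let

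$$(\mathsf M_qm)(z)=E\,m\big(\sqrt q\,z+\sqrt{1-q}\,N\big),$$

where $N$ is a standard normal vector and the operations are coordinatewise. Then

$$r(Z)=(\mathsf M_qm_1)(\mathbf V),\qquad \mathbf V=U(\mathbf W-E\mathbf W)\sim N(0,I_{d_*}),\tag{4}$$

for some matrix $U$ and some function $m_1$ with $|m_1|\le1$.

Equation (4) is Theorem 1 of Radchenko *et al.* (2015) in canonical coordinates. To verify it, note that canonical correlation analysis of $\mathbf P=(P_1,\dots,P_d)$ and $\mathbf W$ gives (4) with the squared canonical correlations $q_j'$ in place of $q_j$. Since $\operatorname{cov}\{E(\mathbf W|\mathbf P)\}\preceq\Gamma_{\mathbf t}$, we have $q_j'\le q_j$. Now use $\mathsf M_{q'}=\mathsf M_q\mathsf M_{q'/q}$. When $d=\infty$, first replace $m_0$ by its conditional expectation given the $D$ error-free values, which leaves $r$ unchanged.

### 2.2 Smoothing a Bounded Link

Fix $s>0$. For $q\in(0,1)$ let $w\in(0,1)$ be the unique solution of

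$$q=\frac{w+w^{1+s}}{1+w^{2+s}},\qquad\text{that is,}\qquad \operatorname{artanh}q=\operatorname{artanh}w+\operatorname{artanh}w^{1+s}.\tag{5}$$

Write $\xi=w^{1+s}$ and define

$$G_s(q)=\frac s2\log\frac{1-w^{2s+2}}{1-w^{2s}}-\log(1-w^s),\tag{6}$$

$$\mu_k=\Big(\frac{1-w^{2s+2}}{1-w^{2s}}\Big)^{1/2}w^k,\qquad \pi_k=(1-w^s)w^{sk},\qquad k=0,1,\dots,$$

$$h=\frac{\xi}{(1-\xi)^2},\qquad \tau=\Big\{\frac{(w-\xi)(1+\xi)}{(w+\xi)(1-\xi)}\Big\}^{1/2}.$$

For a vector $q$ and a multi-index $k$, let $\mu_k$, $\pi_k$ and $\tau$ denote the products of these quantities over the coordinates, and put $\mathcal G_q(s)=\sum_jG_s(q_j)$. Then

$$\sum_k\mu_k^s=e^{\mathcal G_q(s)},\qquad \pi_k=\mu_k^s\,e^{-\mathcal G_q(s)}.\tag{7}$$

Let $\varphi$ denote the standard normal law, or its density.

**Theorem 1** *Let $s>0$ and $q\in(0,1)^d$ with $d$ finite. There is an orthonormal basis $(e_k)$ of $L^2(\varphi)$ with the following properties.*

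*(a) For some nondegenerate normal law $\varphi^*$ on $\mathbb R^d$, the operator $\mathsf M_q:L^2(\varphi^*)\to L^2(\varphi)$ has left singular functions $e_k$ and squared singular values $\mu_k$. In particular, $|m|\le1$ implies $\sum_k\langle\mathsf M_qm,e_k\rangle^2/\mu_k\le1$.*

*(b) The Gaussian kernel has the expansion*

$$\tau\exp\Big\{-\frac12\sum_jh_j(z_j-z_j')^2\Big\}=\sum_k\mu_k\pi_k\,e_k(z)e_k(z').\tag{8}$$

*(c) The kernel (8) is the covariance of $\mathsf M_q\zeta$, where $\zeta$ is a continuous centered Gaussian field with $E\zeta(x)^2=1$ for every $x$. Moreover, $\tau\le1$ and $h_j\le q_j/\{2(1-q_j)\}$.*

The proof is in Appendix B. Part (a) encloses all possible regression functions in an ellipsoid. Parts (b) and (c) show that a random link of unit size spreads its energy over the axes of that same ellipsoid, in proportions $\pi_k$. This agreement makes the upper and lower bounds meet.

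Changing the measure on the domain of an operator on $L^\infty$ is a classical device (Pisier, 1986), and matching an ellipsoid with a Gaussian prior goes back to Pinsker (1980). The eigenexpansion of a Gaussian kernel is also known (Zhu *et al.*, 1998). What Theorem 1 adds is the choice (5), under which the three fit together exactly.

The change of measure matters. Taking $\varphi^*=\varphi$ gives the ordinary Hermite expansion, with $-\log(1-q^s)$ in place of $G_s(q)$. As $q\to1$, that quantity is too large by a factor tending to two.

### 2.3 The Fitting Method

Equations (4) and (8) suggest ridge regression with a kernel of the form

$$K(\mathbf W,\mathbf W')=\tau\exp\{-|H(\mathbf W-\mathbf W')|^2/2\}.\tag{9}$$

The matrix $H$ carries both the indices and the bandwidths. Algorithm 1 uses the sequential form of ridge regression due to Vovk (2001) and Azoury and Warmuth (2001), and combines kernels by exponential weights.

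**Algorithm 1** Aggregated Gaussian kernel regression

1. Take all kernels (9) for which $\tau\in[0,1]$, $H\in[-n^2,n^2]^{D\times D}$, and $\tau$ and the entries of $H$ are multiples of $n^{-4}$.
2. For each kernel and each $i\le n$, let $\hat r_i^K(z)$ be the value at $z$, truncated to $[-1,1]$, of the function $f$ that minimizes $\sum_{l<i}\{Y_l-f(Z_l)\}^2+f(z)^2+\|f\|_K^2$.
3. Let $\hat r_i$ be the average of the $\hat r_i^K$, with weights proportional to $\exp[-\frac18\sum_{l<i}\{Y_l-\hat r_l^K(Z_l)\}^2]$.
4. Return $\hat r=n^{-1}\sum_i\hat r_i$.

The grid is a theoretical device and is too large to enumerate in practice. If $d=\infty$ and $\Gamma_{\mathbf t}$ and $\sigma$ are known, no grid is needed. One applies the single kernel (8) to the standardized principal components of $\mathbf W$, and the computation takes polynomial time.

## 3 Theoretical Results

Define

$$\mathcal E_q(L)=\sup_{s>0}\frac{L-\mathcal G_q(s)}{1+s}.\tag{10}$$

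Our main result identifies $\mathcal E_q(\log n)$ as the minimax exponent. The assumptions are listed in Appendix A. Assumption A1 is the Gaussian model with bounded response. Assumption A2 specifies common time points and keeps the variances within polynomial bounds.

**Theorem 2** *Suppose that A1 and A2 hold. Let $1\le d\le\infty$ and define $q$ by (3).*

*(a) There is an absolute constant $C$ such that, in every $d$-index model and for every $s>0$, Algorithm 1 satisfies*

$$\mathcal R(\hat r)\le\{3+\min(1/s,\log n)\}\exp\Big\{-\frac{\log n-\mathcal G_q(s)}{1+s}\Big\}+\frac{CD^2\log n}{n}.$$

*(b) For each $\delta\in(0,1)$ there is $c>0$, depending only on $\delta$, such that if $\log(2D)\le c\log n$ then*

$$c\,e^{-\mathcal E_q((1+\delta)\log n)}\ \le\ R_n(d)\ \le\ c^{-1}e^{-\mathcal E_q((1-\delta)\log n)}.$$

*Algorithm 1 attains the upper bound. In particular, whenever $D=n^{o(1)}$,*

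$$R_n(d)=\exp\{-\mathcal E_q(\log n)+o(\log n)\}.$$

The covariance, the design and the numbers of predictors and indices may all change with $n$. Two special cases follow from inequality (17) below.

* If $q_1$ stays away from one and $d_*=o(\log n)$, then $R_n(d)=n^{-1+o(1)}$. The same holds for fixed $d$ when $1-q_1=n^{-o(1)}$.
* If all the ratios equal a fixed $q$ and $d_*\sim\kappa\log n$, the rate is $n^{-e+o(1)}$ with $e=\sup_s\{1-\kappa G_s(q)\}/(1+s)$. This exponent is positive for every $\kappa$.

We now take one curve observed at $T=T_n$ points, with eigenvalues asymptotic to $\lambda j^{-b}$. The number of components visible above the noise is about

$$\nu=(\lambda T/\sigma^2)^{1/b}.$$

Define

$$g_b(s)=\int_0^\infty G_s\Big(\frac1{1+y^b}\Big)dy,\qquad e_b(\kappa)=\sup_{s>1/b}\frac{1-\kappa g_b(s)}{1+s},$$

$$I_b=\int_0^\infty\Big(\ell\tanh\frac\ell2\Big)^{1/b}\,\frac{\ell+\sinh\ell}{2\sinh^2\ell}\,d\ell,\qquad K_b=\frac{b^b}{(b+1)^{b+1}I_b^{\,b}}.$$

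The function $e_b$ is positive and tends to $b/(b+1)$ as $\kappa\to0$. Assumption A3 requires common time points at which $\gamma_j$ behaves like $\lambda Tj^{-b}$, with $b>1$. Brownian motion on an equally spaced grid is an example.

**Theorem 3** *Under A1 and A3, the following hold as $n\to\infty$.*

*(a) If $\log T/\log\log n\to a<b$, then $R_n(\infty)=n^{-1+o(1)}$ for $a\le1$, and $R_n(\infty)=n^{-a(b-1)/(ab-1)+o(1)}$ for $a>1$.*

*(b) If $\nu/\log n\to\kappa\in(0,\infty)$, then $R_n(\infty)=n^{-e_b(\kappa)+o(1)}$.*

*(c) If $(\log n)^b\ll T\ll(\log n)^{b+1}$, then*

$$\log R_n(\infty)\sim-K_b\,\frac{\sigma^2(\log n)^{b+1}}{\lambda T}.$$

*(d) $R_n(\infty)\to0$ if and only if $T=o((\log n)^{b+1})$.*

When each subject has its own time points, the convolved link differs from one subject to the next, and (4) is no longer available. Assumption A4 requires independent random time points, uniformly bounded eigenfunctions and $b>2$.

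**Theorem 4** *Suppose that A1 and A4 hold, and that the law of $X$, the design distribution and $\sigma$ are known. If $T=o((\log n)^b)$, then*

$$R_n(\infty)=n^{-b/(b+1)+o(1)}.$$

*Statements (b), (c) and (d) of Theorem 3 hold without change.*

For the excess risk in model (1), common time points thus have an advantage of the kind that Radchenko *et al.* (2015) anticipated. The advantage is a power of $n$ when $T=(\log n)^a$ with $a<b$. It vanishes from the exponent when $T$ reaches the order $(\log n)^b$.

These results concern prediction and do not address recovery of the index functions. They determine the logarithm of the risk to first order, but not the risk up to a constant factor. We have not extended Theorem 4 to an unknown covariance or to $b\le2$.

## A Assumptions

**A1.** The process $\mathbf X$ is Gaussian with continuous paths on $[0,1]$, and $|Y|\le1$. The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$. The pair $(\mathbf X,Y)$, the errors and the time points are mutually independent. Subjects are independent and identically distributed.

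**A2.** The time points are nonrandom and $\Gamma_{\mathbf t}\ne0$. Also $n\ge2$, $D\le n$, $\sigma^2\ge1/n$ and $\operatorname{tr}\operatorname{cov}(\mathbf W)\le n$.

**A3.** There is one predictor, $\sigma$ is fixed, and the $T$ time points are nonrandom. For fixed $b>1$ and $\lambda>0$, the ratios $j^b\gamma_j/(\lambda T)$, $1\le j\le T$, are bounded away from zero and infinity. They tend to one whenever $j\to\infty$ and $j/T\to0$.

**A4.** There is one predictor, and its law and $\sigma$ are fixed. The $T$ time points are independent draws from a fixed distribution. The covariance is $\sum_j\lambda_j\phi_j(t)\phi_j(u)$, where the $\phi_j$ are orthonormal under that distribution and $\sup_j\|\phi_j\|_\infty<\infty$. The $\lambda_j$ are positive, and $j^b\lambda_j\to\lambda>0$ for some $b>2$.

For Brownian motion at the points $k/T$ one has $\gamma_j^{-1}=4T\sin^2\{(2j-1)\pi/(4T+2)\}$. Hence A3 holds with $b=2$ and $\lambda=\pi^{-2}$.

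In the proofs $L=\log n$, and the positive constants $c$ and $C$ may change from line to line.

## B Proof of Theorem 1

All the statements pass to products, so take $d=1$. Let $\chi_k^\omega$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$ and scaled so that $\chi_0^\omega(z)\propto e^{-\omega z^2/2}$. For $0<\varrho<1$, Mehler's formula states that

$$\sum_k\varrho^k\chi_k^{\omega'}(x)\chi_k^\omega(z)=\frac{(\omega\omega')^{1/4}}{\sqrt{\pi(1-\varrho^2)}}\exp\Big\{-\frac{(1+\varrho^2)(\omega'x^2+\omega z^2)-4\varrho\sqrt{\omega\omega'}\,xz}{2(1-\varrho^2)}\Big\}.\tag{11}$$

Set

$$\omega=\frac{1+\xi}{2(1-\xi)},\qquad \omega'=\frac{(1+w\xi)(w+\xi)}{2w(1-\xi^2)},\qquad v=\frac{w(1-\xi^2)}{(w-\xi)(1+w\xi)}.$$

Let $e_k=\chi_k^\omega/\sqrt\varphi$ and $\varphi^*=N(0,v)$.

**(a)** Identify $L^2(\varphi^*)$ and $L^2(\varphi)$ with $L^2(\mathbb R)$ by multiplying by the square roots of the densities. Then $\mathsf M_q$ has kernel

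$$\frac{v^{1/4}}{\sqrt{2\pi(1-q)}}\exp\Big\{-\frac{x^2-2\sqrt q\,xz+z^2}{2(1-q)}+\frac{x^2}{4v}+\frac{z^2}4\Big\}.\tag{12}$$

By (5), $1\pm q=(1\pm w)(1\pm\xi)/(1+w\xi)$. Substitution gives

$$\frac1{1-q}-\frac12=\omega\,\frac{1+w}{1-w},\qquad \frac1{1-q}-\frac1{2v}=\omega'\,\frac{1+w}{1-w},\qquad \frac{q}{(1-q)^2}=\frac{4w\omega\omega'}{(1-w)^2}.$$

Thus (12) has the same exponent as (11) with $\varrho=\sqrt w$. The squared ratio of their prefactors is

$$\Big(\frac{vw}{q}\Big)^{1/2}=\Big\{\frac{w^2(1-\xi^2)}{w^2-\xi^2}\Big\}^{1/2}=\mu_0.$$

The squared singular values are therefore $\mu_0w^k$. The last assertion of (a) holds because $|m|\le1$ implies $\|m\|_{L^2(\varphi^*)}\le1$.

**(b)** Apply (11) with $\varrho=\xi$ and both scales equal to $\omega$. This gives

$$e^{-h(z-z')^2/2}=(1-\xi)\sum_k\xi^ke_k(z)e_k(z').$$

Both $\tau^2(1-\xi)^2$ and $\mu_0^2(1-w^s)^2$ equal $(1-\xi^2)(1-w^s)/(1+w^s)$. Hence $\tau(1-\xi)\xi^k=\mu_k\pi_k$.

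**(c)** Substitution also gives $\tau^2=1-2h(1-q)/q$, which proves the two inequalities. Let $\zeta$ have covariance $e^{-a(x-x')^2/2}$ with $a=h/(q\tau^2)$, so that $1+2a(1-q)=\tau^{-2}$. The covariance of $\mathsf M_q\zeta$ is then

$$E\exp\Big[-\frac a2\big\{\sqrt q(z-z')+\sqrt{2(1-q)}\,N\big\}^2\Big]=\tau e^{-aq\tau^2(z-z')^2/2}=\tau e^{-h(z-z')^2/2}.\qquad\square$$

## C Proof of the Upper Bounds in Theorem 2

For a kernel $K$ with Gram matrix $\mathbf K$ on the sample, put

$$\Lambda(K)=\mathbf Y^T(I+\mathbf K)^{-1}\mathbf Y+\log\det(I+\mathbf K).$$

The first term equals $\min_f[\sum_i\{Y_i-f(Z_i)\}^2+\|f\|_K^2]$. We use two deterministic results for responses in $[-1,1]$.

* The predictions in Step 2 satisfy $\sum_i\{Y_i-\hat r_i^K(Z_i)\}^2\le\Lambda(K)$. This is the bound of Vovk (2001), applied in the span of the $n$ feature vectors.
* With $M$ kernels, the cumulative loss of Step 3 exceeds that of any one kernel by at most $8\log M$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

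Since $\hat r_i$ depends only on the first $i-1$ subjects, Jensen's inequality gives, for every kernel in the collection,

$$n\mathcal R(\hat r)\le E\Big[\Lambda(K)-\sum_i\{Y_i-r(Z_i)\}^2\Big]+8\log M.\tag{13}$$

The treatment of the determinant in the next lemma follows Seeger *et al.* (2008).

**Lemma 1** *Let $S$ be a compact operator from a Hilbert space into the square integrable functions of $Z$. Let its left singular functions be $e_k$ and its squared singular values be $\mu_k$, with $\sum_k\mu_k^s\le\Theta$. Suppose that $\|r-Sm\|^2\le\rho$ for some $m$ of norm at most one. Put*

$$\vartheta_k=\mu_k^{1+s}/\Theta,\qquad K=\sum_k\vartheta_k\,e_k\otimes e_k,\qquad \epsilon=(\Theta/n)^{1/(1+s)}.$$

*Then the expectation in (13) is at most $n\{(3+1/s)\epsilon+2\rho\}$. If all $\vartheta_k\le1$, then $1/s$ may be replaced by $\log n$.*

*Proof.* Write $Sm=\sum r_ke_k$, so that $\sum r_k^2/\mu_k\le1$. Note that $n\vartheta_k=(\mu_k/\epsilon)^{1+s}$. The function $f=\sum_kn\vartheta_k(1+n\vartheta_k)^{-1}r_ke_k$ satisfies

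$$n\|f-Sm\|^2+\|f\|_K^2\le\sum_k\frac{nr_k^2}{1+n\vartheta_k}\le n\sup_k\frac{\mu_k}{1+(\mu_k/\epsilon)^{1+s}}\le n\epsilon.$$

The first term of $\Lambda(K)$, less $\sum_i\{Y_i-r(Z_i)\}^2$, therefore has expectation at most $2n\epsilon+2n\rho$.

Hadamard's inequality in feature space, followed by Jensen's inequality, gives

$$E\log\det(I+\mathbf K)\le\sum_k\log(1+n\vartheta_k).$$

Since $\log(1+x)\le(1+1/s)x^{s/(1+s)}$, the sum is at most $(1+1/s)\Theta\epsilon^{-s}=(1+1/s)n\epsilon$. For $x\le n$, the same elementary inequality holds with $1+\log n$ in place of $1+1/s$. $\square$

By (4), (7) and Theorem 1, the lemma applies with $\rho=0$ and $\Theta=e^{\mathcal G_q(s)}$. Its kernel is (9) with $H=\operatorname{diag}(\sqrt{h_j})\,U$, padded with zero rows, and $\vartheta_k\le\tau\le1$. Since $\|U\|\le1/\sigma$ and $h_j\le\gamma_1/(2\sigma^2)$, A2 gives $\|H\|^2\le n^3$.

The grid therefore contains a kernel $K'$ with $|\tau-\tau'|\le n^{-4}$ and $\|H-H'\|\le n^{-3}$. We have

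$$|K-K'|(\mathbf W,\mathbf W')\le n^{-4}+n^{-3}|\mathbf W-\mathbf W'|,\qquad |\Lambda(K)-\Lambda(K')|\le2n\|\mathbf K-\mathbf K'\|_F.$$

Because $E|\mathbf W-\mathbf W'|^2\le2n$, it follows that $E|\Lambda(K)-\Lambda(K')|\le5$. Finally, $\log M\le CD^2\log n$. Part (a) now follows from (13).

For the upper bound in (b), the prefactor in (a) is at most $4$ when $s\ge1$. When $s<1$ it is at most $3+L\le C_\delta e^{\delta L/(1+s)}$. Taking the infimum over $s$ bounds the first term by $C_\delta e^{-\mathcal E_q((1-\delta)L)}$. If $D\le n^{\delta/4}$, the second term is at most $C_\delta e^{-(1-\delta)L}$. This suffices because $\mathcal E_q(x)\le x$ for $x\ge0$.

The last statement of Theorem 2 follows from the two bounds in (b), since $\mathcal E_q$ is 1-Lipschitz.

## D Proof of the Lower Bound in Theorem 2

We prove a statement that also covers random designs.

**Lemma 2** *Assume A1. Let $\mathbf P\sim N(0,I_d)$ be a vector of centered indices, and put $\mathsf Am=E\{m(\mathbf P)|Z\}$. Suppose that, for some $q\in(0,1)^d$,*

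$$\|\mathsf Am\|\ge\tfrac12\|\mathsf M_qm\|_{L^2(\varphi)}\quad\text{for all bounded }m.\tag{14}$$

*For each $\delta\in(0,1)$ there is $c=c(\delta)>0$ such that $\log(2d)\le cL$ implies $R_n(d)\ge c\,e^{-\mathcal E_q((1+\delta)L)}$.*

For Theorem 2, take $\mathbf P$ to be the first $d_*$ standardized principal components of the error-free values. Then $\|\mathsf Am\|=\|\mathsf M_qm\|$, and $R_n(d)\ge R_n(d_*)$.

We use the following form of Fano's inequality (Tsybakov, 2009, Theorems 2.2 and 2.5). There are absolute constants $c_1,c_2>0$ such that, if $M\ge2$ hypotheses are $\eta$-separated and their pairwise Kullback–Leibler divergences are at most $c_1\log M$, then the minimax squared error is at least $c_2\eta^2$.

Our hypotheses have $Y\in\{-1,1\}$ and $|m|\le1/2$. The law of $Y$ given $Z$ is then determined by $r$. The divergence between two samples is at most $\frac43n\|r-r'\|^2$.

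*Proof of Lemma 2.* Fix $s>0$ for the moment, and set

$$\epsilon=\sum_k\min(\mu_k\pi_k,1/n)\le1,\qquad N=\max(1,n\epsilon),$$

$$B^2=2\log(200/\epsilon),\qquad \eta=\sqrt\epsilon/(20B).$$

Let $\mathcal F=\{\mathsf Am:|m|\le1\}$.

**Step One: covering.** Let $\zeta$ be the field of Theorem 1, and let $\bar\zeta$ be its truncation to $[-B,B]$. Since $\mathsf M_q$ is a contraction on $L^2(\varphi)$,

$$E\|\mathsf M_q(\zeta-\bar\zeta)\|^2\le E\{|\zeta(0)|-B\}_+^2\le e^{-B^2/2}=\epsilon/200.$$

Hence $\|\mathsf M_q(\zeta-\bar\zeta)\|\le\sqrt\epsilon/10$ with probability at least $1/2$.

Let $\mathsf Am_1,\dots,\mathsf Am_M\in\mathcal F$ be an $\eta$-net of $\mathcal F$. By (14), $\mathsf M_q\bar\zeta$ is within $2B\eta=\sqrt\epsilon/10$ of some $B\mathsf M_qm_i$. With probability at least $1/2$, therefore, $\mathsf M_q\zeta$ lies in one of $M$ fixed balls of radius $\sqrt\epsilon/5$.

The coefficients of $\mathsf M_q\zeta$ are independent $N(0,\mu_k\pi_k)$ variables. The numbers $x_k=N\min(\mu_k\pi_k,1/n)/\epsilon$ lie in $[0,1]$ and sum to $N$. For any center $f$, Chernoff's bound with parameter $12N/\epsilon$ gives

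$$P\big(\|\mathsf M_q\zeta-f\|^2\le\epsilon/25\big)\le e^{12N/25}\prod_k(1+24x_k)^{-1/2}\le e^{12N/25}5^{-N}\le e^{-N}.$$

Here we used $1+24x\ge25^x$ on $[0,1]$. It follows that $\log M\ge N-\log2\ge N/4$.

**Step Two: localization.** We pass from global to local entropy as in Yang and Barron (1999). Let $M_0$ be the largest size of a subset of $\mathcal F$ whose pairwise distances lie in $(\eta,4\eta]$. If these sizes are unbounded, the packing required below exists already.

The set $\mathcal F$ is star-shaped about zero. Rescaling a maximal separated set shows that, for $j\ge0$, the part of $\mathcal F$ in any ball of radius $2^{j+1}\eta$ is covered by $M_0$ balls of radius $2^j\eta$ centered in $\mathcal F$. Since $\mathcal F$ lies in the unit ball, it has an $\eta$-net of size at most $M_0^{\lceil\log_2(1/\eta)\rceil}$.

Step One now yields $M_0\ge2$ and $\log M_0\ge cN/B^2\ge cn\eta^2$. Multiply the corresponding links by a small absolute constant and apply Fano's inequality. We obtain

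$$R_n(d)\ge c\eta^2\ge\frac{c\,\epsilon}{\log(2/\epsilon)}.\tag{15}$$

**Step Three: choice of $s$.** Let $(1+\delta')^3=1+\delta$. Regard $k$ as random with law $\pi$, and put

$$u=E_\pi(-\log\mu_k),\qquad \mathcal H=E_\pi(-\log\pi_k).$$

By (8), $E_\pi\mu_k=\tau\le1$. Hence $u\ge0$ and $E_\pi(-\log\mu_k)_+\le u+1$.

Equation (5) gives $q_j/2\le w_j\le q_j$. Thus $u+\mathcal H$, which is continuous in $s$, tends to infinity as $s\to0$ and to zero as $s\to\infty$. Choose $s$ so that $u+\mathcal H=(1+\delta')L$. By (7), $\mathcal H=su+\mathcal G_q(s)$, and so

$$u=\frac{(1+\delta')L-\mathcal G_q(s)}{1+s}\le\mathcal E_q((1+\delta')L).\tag{16}$$

The coordinates of $k$ are independent geometric variables. With $\ell_j=s\log(1/w_j)$,

$$\operatorname{var}_\pi(\log\pi_k)=\sum_j\frac{\ell_j^2e^{\ell_j}}{(e^{\ell_j}-1)^2}\le\sum_j(1+\ell_j)\frac{\ell_j}{e^{\ell_j}-1}.$$

Each term with $\ell_j>2\log(2d)$ is at most $C/d$. Also $\sum_j\ell_j/(e^{\ell_j}-1)\le\mathcal H\le2L$. The variance is therefore at most $CL\log(2d)$.

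By Chebyshev's inequality, the event $-\log\pi_k\ge\mathcal H-\delta'L=L-u$ fails with probability at most $C\log(2d)/(\delta'^2L)$. By Markov's inequality, $-\log\mu_k\le(1+\delta')(u+1)$ with probability at least $\delta'/(1+\delta')$. If $\log(2d)/L$ is small enough, both events occur with probability at least $\delta'/4$. Consequently

$$\epsilon=E_\pi\min\{\mu_k,\,1/(n\pi_k)\}\ge c\,e^{-(1+\delta')u}.$$

By (15), $R_n(d)\ge c\,\epsilon^{1+\delta'}\ge c\,e^{-(1+\delta')^2u}$. Since $\mathcal G_q\ge0$, we have $a\,\mathcal E_q(x)\le\mathcal E_q(ax)$ for $a\ge1$. Combining this with (16) proves the lemma. $\square$

## E Proof of Theorem 3

Put $\ell=s\log(1/w)$ and

$$\psi(\ell)=\frac{\ell}{e^{2\ell}-1}-\log(1-e^{-\ell}),\qquad\text{so that}\qquad-\psi'(\ell)=\frac{\ell+\sinh\ell}{2\sinh^2\ell}.$$

Using $q/2\le w\le q$, $\log(1+x)\le x$ and $1-w^2\le2\ell/s$ in (6), we find

$$(q/2)^s\le e^{-\ell}\le G_s(q)\le\psi(\ell)\le\psi\{s\log(1/q)\}.\tag{17}$$

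Thus $g_b(s)$ is finite exactly when $s>1/b$, and $g_b(s)\to0$ as $s\to\infty$. This proves the properties of $e_b$ stated in Section 3.

Equation (5) can be rewritten as

$$\frac{1-q}{q}=(e^{\ell/s}-1)\,\frac{1-e^{-\ell-\ell/s}}{1+e^{-\ell}}.\tag{18}$$

The right side increases in $\ell$ and decreases in $s$. For fixed $q$, therefore, $\ell$ increases with $s$.

**Lemma 3** *Let $L\to\infty$, $\nu\to\infty$ and $J/\nu\to\infty$. Let $q=(q_1,\dots,q_J)$ be such that the ratios $(\nu/j)^b(1-q_j)/q_j$ are bounded away from zero and infinity, and tend to one whenever $j\to\infty$ with $j=O(\nu)$.*

*(i) For fixed $s>1/b$, $\mathcal G_q(s)/\nu\to g_b(s)$. If $\nu/L\to\kappa\in(0,\infty)$, then $\mathcal E_q(L)/L\to e_b(\kappa)$.*

*(ii) Suppose that $\nu/L\to\infty$. For $s=\{\nu/(xL)\}^b$ with $x>0$ fixed, $\mathcal G_q(s)/L\to xI_b$. Moreover, $\mathcal E_q(L)\sim K_bL^{b+1}/\nu^b$.*

*Proof.* (i) Write $\mathcal G_q(s)/\nu=\int_0^{J/\nu}G_s(q_{\lceil y\nu\rceil})\,dy$. If $s_n\to s\in(1/b,\infty)$, dominated convergence and (17) give $\mathcal G_q(s_n)/\nu\to g_b(s)$. If $s_n\to s\le1/b$, Fatou's lemma and the first bound in (17) give $\mathcal G_q(s_n)/\nu\to\infty$. If $s_n\to\infty$, the ratio in (10) is at most $o(L)$. Applying these facts to subsequences of near maximizers proves (i).

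(ii) Let $s=\{\nu/(x_nL)\}^b$. Suppose first that $x_n\to x\in(0,\infty)$, so that $s\to\infty$. For $j=\lceil yL\rceil$ we have $s(1-q_j)/q_j\to(y/x)^b$.

Let $\ell(y)$ solve $\ell\tanh(\ell/2)=y^b$. By (18), $\ell_j\to\ell(y/x)$, and by (6), $G_s(q_j)\to\psi\{\ell(y/x)\}$. By (17), the integrable function $\psi\{\log(1+y^b/C)\}$ dominates. Hence

$$\mathcal G_q(s)/L\to x\int_0^\infty\psi\{\ell(y)\}\,dy=xI_b,$$

where the last equality is integration by parts. It follows that

$$\frac{\nu^b}{L^{b+1}}\cdot\frac{L-\mathcal G_q(s)}{1+s}\to x^b(1-xI_b).\tag{19}$$

The maximum of the right side is $K_b$.

If $x_n\to0$, the left side of (19) is at most $x_n^b\to0$. Finally, suppose that $x_n\to\infty$. For fixed $x$, the argument above gives $L^{-1}\sum_je^{-\ell_j}\to x\int e^{-\ell(y)}dy$, which exceeds one when $x$ is large. The sum increases as $s$ decreases. Hence (17) gives $\mathcal G_q(s)>L$ eventually, and such sequences do not contribute to the supremum. $\square$

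If $T=O(L^{b+1})$, then A3 implies A2 for large $n$, and $\log D=o(L)$. Parts (b) and (c) of Theorem 3 follow from Theorem 2 and Lemma 3 with $J=T$. Apply the lemma at $(1\pm\delta)L$ and let $\delta\to0$.

For (a), fix $s\in(0,1/b)$. By A3 and (17),

$$cT^{1-s(b-1)}\le\sum_j(q_j/2)^s\le\mathcal G_q(s)\le\nu\int_0^{T/\nu}\psi\{s\log(1+y^b/C)\}\,dy\le CT^{1-s(b-1)}.$$

Let $s_a=(a-1)/\{a(b-1)\}$ if $a>1$, and $s_a=0$ otherwise. Then $s_a<1/b$. For fixed $s\in(s_a,1/b)$ we obtain $\mathcal G_q(s)=o(L)$.

If $0<s'<s_a$, then $\mathcal G_q(s)/L\to\infty$ uniformly in $s\le s'$, because $\sum_j(q_j/2)^s$ decreases in $s$. Therefore $\mathcal E_q(L)/L\to1/(1+s_a)$, which is (a).

For sufficiency in (d), pass to subsequences. The only case not covered by (b) and (c) is $\nu=o(L)$. There $\mathcal G_q(1)=O(\nu)$ by (17), and Theorem 2(a) applies.

For necessity, suppose that $T\ge cL^{b+1}$ along a subsequence. Let $\nu_0=c'L^{(b+1)/b}$ with $c'$ small, and let $J=\lceil\nu_0\log\nu_0\rceil$. Then $J\le T$ for large $n$, and

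$$q_j\ge q_j^0=\{1+(j/\nu_0)^b\}^{-1},\qquad j\le J.$$

The Hermite expansion shows that $\|\mathsf M_qm\|$ increases with $q$. Hence (14) holds with $q^0$ for the first $J$ principal components. Lemma 3(ii) gives $\mathcal E_{q^0}(3L/2)=O(1)$, and Lemma 2 bounds the risk away from zero. $\square$

## F Proof of Theorem 4

Center $X$ and write $X=\sum_j\sqrt{\lambda_j}\,x_j\phi_j$, with independent standard normal scores $x_j$. We regard $m_0$ as a function of the scores, and put $\mathsf Am=E\{m(x)|Z\}$. Define

$$\Psi=\big(\sqrt{\lambda_j}\phi_j(t_k)\big)_{k,j},\qquad B=\sigma^{-2}\Psi^T\Psi,\qquad Q_{\mathbf t}=f(B),$$

where $f(y)=y/(1+y)$. The function $f$ is operator monotone.

For a positive contraction $Q$ on $\ell^2$, let $\mathsf F(Q)$ be the operator that acts as $Q^{\otimes k}$ on the $k$th Wiener chaos. Gaussian conditioning gives (Janson, 1997, Chapter 4)

$$E\{(\mathsf Am)^2\,|\,\mathbf t\}=\langle m,\mathsf F(Q_{\mathbf t})m\rangle.\tag{20}$$

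The following properties are immediate from the definition. The map $\mathsf F$ preserves order, $\mathsf F(Q\oplus Q')=\mathsf F(Q)\otimes\mathsf F(Q')$, and $\mathsf F(Q)^s=\mathsf F(Q^s)$. Also $\langle m,\mathsf F(\operatorname{diag}q)m\rangle=\|\mathsf M_qm\|^2$. Finally, if $\|Q\|\le1/2$, then

$$\operatorname{tr}\mathsf F(Q)=\det(I-Q)^{-1}\le e^{2\operatorname{tr}Q}.\tag{21}$$

In Steps One to Three we assume that $cL\le\nu\le L^C$.

**Step One: regular designs.** Let $J=\lceil\nu\log\nu\rceil$ and $\eta=1/\log\log\nu$. For a set $\mathcal J$ of indices, let $\Sigma_{\mathcal J}$ have entries $T^{-1}\sum_k\phi_j(t_k)\phi_{j'}(t_k)$, for $j,j'\in\mathcal J$. Let $\Omega$ be the event that

$$\|\Sigma_{[1,J]}-I\|\le\eta\qquad\text{and}\qquad\|\Sigma_{(2^iJ,\,2^{i+1}J]}\|\le6(i+1)2^i\quad\text{for all }i\ge0.$$

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $\Sigma$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $\beta$, with $E\Sigma=I$. For $\eta\le1$ and $y\ge6$,

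$$P(\|\Sigma-I\|>\eta)\le2Ne^{-\eta^2/(3\beta)},\qquad P(\|\Sigma\|\ge y)\le N2^{-y/\beta}.$$

Here $\beta\le CN/T$. Since $T/J\asymp\nu^{b-1}/\log\nu$ and $b>2$, summing over the blocks gives, for large $n$,

$$P(\Omega^c)\le CJe^{-c\eta^2T/J}\le1/n.$$

Partition $\Psi=(\Psi_1,\Psi_2)$ and $B$ after coordinate $J$. Put

$$\bar B=\operatorname{diag}(T\lambda_j/\sigma^2)_{j\le J},\qquad C_{\mathbf t}=(1+1/\eta)B_{22}.$$

Fix $s'\in(1/b,1]$, and let $\Delta=\operatorname{diag}\{(j/\nu)^{b(1-s')}\}_{j>J}\succeq I$. The norm of a positive operator is at most the sum of the norms of its diagonal blocks. On $\Omega$, for large $n$, we therefore have

$$\|\Delta^{1/2}C_{\mathbf t}\Delta^{1/2}\|\le\frac C\eta\sum_{i\ge0}(2^i\log\nu)^{-bs'}(i+1)2^i\le\frac12.\tag{22}$$

Boundedness of the eigenfunctions also gives

$$\operatorname{tr}(\Delta^{1/2}C_{\mathbf t}\Delta^{1/2})\le\frac C\eta\sum_{j>J}(j/\nu)^{-bs'}=o(\nu).\tag{23}$$

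Define vectors $q^-$ and $q^+$ by

$$\operatorname{diag}q^-=f\Big(\frac{1-\eta}{1+\eta}\bar B\Big),\qquad \operatorname{diag}q^+=f\big((1+\eta)^2\bar B\big).$$

Both satisfy the hypotheses of Lemma 3.

**Step Two: lower bounds.** Let $m$ depend only on the first $J$ scores. The remaining scores then act as extra noise, so (20) holds with $f(B')$ in place of $Q_{\mathbf t}$, where

$$B'=\Psi_1^T(\sigma^2I+\Psi_2\Psi_2^T)^{-1}\Psi_1\succeq\frac{B_{11}}{1+\|B_{22}\|}.$$

On $\Omega$, (22) with $s'=1$ gives $\|B_{22}\|\le\eta$, and hence $f(B')\succeq\operatorname{diag}q^-$. Thus $\|\mathsf Am\|^2\ge P(\Omega)\|\mathsf M_{q^-}m\|^2$, which implies (14). Lemmas 2 and 3 give the lower bounds in (b) and (c).

Adding time points can only increase $\|\mathsf Am\|$. If $T\ge cL^{b+1}$, then (14) holds with the vector $q^-$ constructed for $\lfloor cL^{b+1}\rfloor$ points. For that vector $\mathcal E_{q^-}(3L/2)=O(1)$, which proves necessity in (d).

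**Step Three: upper bounds.** The Cauchy–Schwarz inequality gives $B\preceq(1+\eta)B_{11}\oplus C_{\mathbf t}$. On $\Omega$ it follows that $Q_{\mathbf t}\preceq\operatorname{diag}q^+\oplus C_{\mathbf t}$. Put

$$Sm=1_\Omega\,\mathsf Am,\qquad \mathsf D=E\{1_\Omega\,\mathsf F(C_{\mathbf t})\}.$$

By (20), for bounded $m$,

$$\|Sm\|^2\le\|(\mathsf M_{q^+}\otimes\mathsf D^{1/2})m\|^2.$$

Regard $S$ as an operator on the $L^2$ space in which the first $J$ scores have the law $\varphi^*$ of Theorem 1 for $q^+$, and the others remain standard normal. Every $m$ with $|m|\le1$ lies in its unit ball. Theorem 1(a) and the min-max principle give

$$\operatorname{tr}(S^*S)^s\le e^{\mathcal G_{q^+}(s)}\operatorname{tr}\mathsf D^s.\tag{24}$$

For $s\ge1$, convexity of the Schatten norm and (21)–(23) with $s'=1$ yield

$$\operatorname{tr}\mathsf D^s\le E\{1_\Omega\operatorname{tr}\mathsf F(C_{\mathbf t}^s)\}\le\exp\{2^{2-s}\,o(\nu)\},\tag{25}$$

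uniformly in $s$.

For fixed $s\in(1/b,1)$, take $s'=s$. Let $\mathsf D_{kk}$ be the diagonal entries of $\mathsf D$ in the product Hermite basis, and write $\Delta^k=\prod_j\Delta_j^{k_j}$. The inequalities of Jensen and Hölder give

$$\operatorname{tr}\mathsf D^s\le\sum_k\mathsf D_{kk}^s\le\Big(\sum_k\Delta^k\mathsf D_{kk}\Big)^s\Big(\sum_k(\Delta^k)^{-s/(1-s)}\Big)^{1-s}.$$

The first sum on the right equals $E\{1_\Omega\operatorname{tr}\mathsf F(\Delta^{1/2}C_{\mathbf t}\Delta^{1/2})\}$, which is $e^{o(\nu)}$ by (21)–(23). The second equals $\prod_{j>J}\{1-(j/\nu)^{-bs}\}^{-1}=e^{o(\nu)}$.

Apply Lemma 1 with $\rho=1/n$ and with $\Theta$ equal to the right side of (24). Its kernel depends only on known quantities. By (13) with $M=1$,

$$R_n(\infty)\le\Big(3+\frac1s\Big)\exp\Big\{-\frac{L-\mathcal G_{q^+}(s)-\log\operatorname{tr}\mathsf D^s}{1+s}\Big\}+\frac2n.\tag{26}$$

In case (b), fix $s>1/b$. Then $\log\operatorname{tr}\mathsf D^s\le o(L)$. Use Lemma 3(i) and optimize over $s$.

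In case (c), take $s=\{\nu/(xL)\}^b$, where $x$ maximizes the right side of (19). Then $\nu2^{-s}=xLs^{1/b}2^{-s}=o(L)$, so (25), (26) and Lemma 3(ii) give the claim.

**Step Four: the case $T=o(L^b)$.** Fix $\kappa>0$ and consider a design with $T'\ge T$ points, for which $(\lambda T'/\sigma^2)^{1/b}\sim\kappa L$. Let $\Pi$ denote conditional expectation given the first $T$ times and measurements. It maps the best predictor for $T'$ points to the best predictor for $T$ points.

Since $\Pi$ is a contraction, Lemma 1 applies to $\Pi S$ with the same $\Theta$ and $\rho$. Hence $R_n(\infty)\le n^{-e_b(\kappa)+o(1)}$. Letting $\kappa\to0$ gives the exponent $b/(b+1)$. Sufficiency in (d) now follows by passing to subsequences.

For the matching lower bound, put $\Lambda_0=\operatorname{diag}(\lambda_j)$. We have $Q_{\mathbf t}\preceq B$. Keeping only the first row $y^T$ of $\Psi$ gives $Q_{\mathbf t}\succeq yy^T/(\sigma^2+|y|^2)$, and $|y|$ is bounded. Therefore

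$$c\Lambda_0\preceq EQ_{\mathbf t}\preceq CT\Lambda_0.\tag{27}$$

Let $N=\lceil(nT)^{1/(b+1)}\rceil$. By the Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9), there are at least $2^{N/8}$ vectors $\theta\in\{-1,1\}^N$ that differ pairwise in at least $N/8$ places. For each one, truncate the standard normal variable $N^{-1/2}\sum_{j\le N}\theta_jx_{N+j}$ at $\pm\sqrt{8L}$, and divide by $2\sqrt{8L}$ to obtain $m_\theta$. Then $|m_\theta|\le1/2$, and the mean squared error of truncation is at most $n^{-4}$.

By (20) and (27), distinct vectors satisfy

$$cN^{-b}/L\le\|\mathsf A(m_\theta-m_{\theta'})\|^2\le CTN^{-b}/L.$$

With binary responses, the pairwise divergences are at most $CnTN^{-b}/L=o(N)$. Fano's inequality gives $R_n(\infty)\ge cN^{-b}/L=n^{-b/(b+1)+o(1)}$. $\square$
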